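# Simplifying the Excess Risk Bound for Domain Generalization with Domain Relations

Claude

*Autonomous unpublished manuscript*

## Abstract

The D³G method of Yao et al. (2024) predicts on an unseen domain by averaging the heads of related training domains. Its main theorem bounds the excess risk by $B+\sqrt{(C(\mathcal H)/n)/(N^{tr}B^r)}$. The published proof, like the textbook proof for kernel regression, depends on a lemma about inverse moments of the binomial distribution. We give a self-contained proof with no such lemma. After multiplication by the expected number of related domains, the estimation error splits into two terms, and each has a one-line second-moment bound. The published proof also uses two conditions missing from its statement, and we show that the statement is false if either is simply omitted. We prove the theorem with the first condition unchanged and the second weakened, with explicit constants and for every location of the test domain.

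## 1 Introduction

Models are often deployed on domains that supplied no training data. When domains come with meta-data, a natural strategy is to reuse the predictors of training domains whose meta-data resemble those of the new one. Yao et al. (2024) develop this strategy into D³G, and their Theorem 4.1 bounds its excess risk.

The difficulty in this theorem is that the number $S$ of heads being averaged is random. The usual approach conditions on $S$, obtains a variance proportional to $1/S$, and then estimates $\mathbb E[\mathbf 1\{S>0\}/S]$ from the binomial distribution. Yao et al. take this route and quote the last estimate without proof. The shortest complete earlier argument we know is the textbook version of the same route (Györfi et al., 2002, Lemma 4.1 and Theorem 5.2).

We show that the inverse moment can be avoided. We replace $S$ by its mean, using the classical linearization of a ratio, and bound the remainder by noting that averaging cannot increase the worst mean squared error. The estimation error is then controlled by the mean and variance of $S$ alone.

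The theorem cannot be proved from its printed assumptions alone, because it is false in that generality. Its published proof discards the cross terms between the errors of different heads. It also absorbs the cost of having no related domain into the estimation error. We state the conditions behind these two steps and give a counterexample for each. Our proof assumes nothing beyond what the published proof uses.

## 2 Preliminaries

**Domains and Heads.** There are $N=N^{tr}$ training domains and a test domain $t$. In domain $d$, labels follow $y=f^{(d)}(x)+\epsilon$ with $f^{(d)}(x)=h^{(d)}(e(x))$. Here $e$ is a shared feature extractor and $h^{(d)}\in\mathcal H$ is a real-valued head. Training domain $i$ has $n_i$ examples and a learned head $\hat h^{(i)}$.

**Domain Relations and Prediction.** Each domain has a representation $Z^{(d)}\in[0,1]^r$, and $Z$ denotes the collection of all of them. Given relations $a_i=a_{it}$ between the training domains and the test domain, let $S=\sum_{i=1}^N a_i$. D³G predicts

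$$
\hat f^{(t)}(x)=\frac1S\sum_{i=1}^N a_i\,\hat h^{(i)}(e(x)), \tag{1}
$$

with $\hat f^{(t)}=0$ when $S=0$.

**Excess Risk.** For a loss $\ell$, we study

$$
\mathcal R_t=\mathbb E\big[\ell(\hat f^{(t)}(x),y)-\ell(f^{(t)}(x),y)\big].
$$

We keep the conventions of the published proof. The expectation covers the training domains, their data, and a test example $(x,y)\sim P_t$. The representations are independent, the test head satisfies $\|h^{(t)}\|_\infty\le M$, and the bandwidth satisfies $0<B\lesssim1$. We write $\kappa$ for the diameter of $[0,1]^r$ in the chosen norm, so $\kappa=\sqrt r$ in the Euclidean case. Constants in $\lesssim$ do not depend on $n$, $N$, $B$, or the complexity $C(\mathcal H)$.

## 3 Leveraging the Expected Number of Related Domains

We now describe the idea of the proof. Define the error of head $i$ on the test input, and the average error of the related heads, by

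$$
\xi_i=\hat h^{(i)}(e(x))-h^{(i)}(e(x)),\qquad \bar\xi=\frac1S\sum_{i=1}^N a_i\xi_i,
$$

with $\bar\xi=0$ when $S=0$. Fix $Z^{(t)}$ and let $\mu=\mathbb ES$. For every value of $S$, including zero,

$$
\mu\,\bar\xi=\sum_{i=1}^N a_i\xi_i+(\mu-S)\,\bar\xi. \tag{2}
$$

Suppose the errors are orthogonal and each has mean square at most $v$. The first term on the right adds up $\mu$ errors on average, so its second moment is at most $v\mu$. In the second term, $\mu-S$ has variance at most $\mu$, while $\bar\xi$ has mean square at most $v$ whichever heads are averaged. Its second moment is therefore also at most $v\mu$. Dividing by $\mu$ gives $\mathbb E|\bar\xi|\le2\sqrt{v/\mu}$, which is the required rate.

## 4 Theoretical Analysis

In this section, we state the theorem and explain the role of its assumptions. The first three are those listed by Yao et al. (2024).

- **(A1)** The training representations are uniform on $[0,1]^r$, and $\|h^{(i)}-h^{(j)}\|_\infty\le G\|Z^{(i)}-Z^{(j)}\|$ for all domains $i,j$. We allow $Z^{(t)}$ to be uniform or any fixed point of the cube.
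- **(A2)** The relations are $a_i=\mathbf 1\{\|Z^{(i)}-Z^{(t)}\|<B\}$.
- **(A3)** Every head satisfies $\mathbb E[\xi_i^2\mid Z]\lesssim C(\mathcal H)/n_i$, and $n_i\gtrsim n$. Thus $\mathbb E[\xi_i^2\mid Z]\le v$ for a number $v\lesssim C(\mathcal H)/n$.

Assumption (A3) is written as the published proof applies it, on the test input and with the representations held fixed. Set

$$
m=N\min\{1,B/\kappa\}^r\gtrsim NB^r.
$$

The remaining two assumptions are implicit in that proof.

- **(A4)** The cross terms satisfy $\sum_{i\ne j}a_ia_j\,\mathbb E[\xi_i\xi_j\mid Z]\le0$.
- **(A5)** $M^2e^{-m}\lesssim C(\mathcal H)/n$.

Assumption (A4) is equivalent to the first inequality in Appendix A.1 of Yao et al. It holds, for example, when the heads are independent and unbiased given $Z$ and $x$.

Later, that appendix absorbs $M^2/(NB^r)$ into $(C(\mathcal H)/n)/(NB^r)$, which requires $M^2\lesssim C(\mathcal H)/n$. Assumption (A5) weakens this requirement by the factor $e^{-m}$. It holds as soon as $m\ge\log(M^2n/C(\mathcal H))$.

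**Theorem 4.1.** *Let $\ell$ be $L$-Lipschitz in its first argument. Under (A1)–(A4),*

$$
\mathcal R_t\le L\Big(GB+2\sqrt{v/m}+Me^{-m}\Big). \tag{3}
$$

*If (A5) also holds, then*

$$
\mathcal R_t\lesssim B+\sqrt{\frac{C(\mathcal H)/n}{N^{tr}B^r}}. \tag{4}
$$

Inequality (4) is the bound of Yao et al. The three terms in (3) account for the differences between related domains, the errors of their heads, and the chance that no training domain is related to the test domain. Appendix A.1 gives the complete proof.

We next show that no other proof could dispense with the two implicit assumptions.

**Proposition 4.2.** *Inequality (4) can fail (a) under (A1)–(A3) and (A5), and (b) under (A1)–(A4).*

In case (a), all heads share a bias that averaging cannot remove. In case (b), the heads are exact, but the test domain usually has no related domain. Both examples are given in Appendix A.2.

## 5 Related Work

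We discuss two lines of work: local averaging and moment bounds for ratios.

**Local Averaging.** Equation (1) is the estimator of Nadaraya (1964) and Watson (1964) with a box kernel, applied to learned heads. Separating its error into bias, noise, and an empty-neighborhood term is standard, and we retain this separation. For the noise, Györfi et al. (2002, Lemma 4.1) use

$$
\mathbb E\Big[\frac{\mathbf 1\{S>0\}}{S}\Big]\le\frac{2}{(N+1)q},\qquad S\sim\mathrm{Binomial}(N,q).
$$

This is proved by comparing $1/S$ with $2/(S+1)$, expanding the expectation, shifting the binomial coefficients, and summing again. Our proof neither uses nor reproves this lemma. In its place we need only $\operatorname{Var}S\le\mathbb ES$. As a result, the argument also applies when $S$ is not binomial (Remark A.1).

**Moment Bounds for Ratios.** Identity (2) is classical, and the closest uses we know are the following. Doukhan and Lang (2009) bound moments of ratios, including kernel regression estimators, by combining linearization with the fact that a weighted average lies in the convex hull of its terms. Their bounds use higher moments. For self-normalized importance sampling, Agapiou et al. (2017) obtain a second-moment bound for bounded functions (Theorem 2.1), and use higher moments for unbounded ones (Theorem 2.3). We adapt this idea by bounding the remainder with Jensen's inequality conditional on $Z$. This needs neither bounded errors nor higher moments, and it keeps the factor $C(\mathcal H)/n$ in both terms of (2).

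## 6 Conclusion

The estimation error of D³G is controlled by one identity and two second-moment estimates. This gives a short proof of its excess risk bound with explicit constants, under conditions no stronger than those used in the published proof.

## Reproducibility Statement

All assumptions appear in Sections 2 and 4. The proofs in Appendix A rely on none of the cited results.

## A Detailed Proofs

### A.1 Proof of Theorem 4.1

Condition on $Z^{(t)}$; the final bounds will not depend on its value. Let $q=\mathbb P(a_1=1)$ and $\mu=\mathbb ES=Nq$. Shrinking the cube toward $Z^{(t)}$ by the factor $\min\{1,B/\kappa\}$ gives a subset of the cube within distance $B$ of $Z^{(t)}$. This subset has volume $m/N$, so $\mu\ge m$.

By (A1) and (A2), the true head of every related domain is within $GB$ of $h^{(t)}$. Hence

$$
|\hat f^{(t)}(x)-f^{(t)}(x)|\le GB+|\bar\xi|+M\,\mathbf 1\{S=0\}. \tag{5}
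$$

To bound $\bar\xi$, write $\mu\bar\xi=\sum_i a_i\xi_i+(\mu-S)\bar\xi$. For the first term, (A4) and (A3) give

$$
\mathbb E\Big[\Big(\sum_i a_i\xi_i\Big)^2\Big]\le\mathbb E\sum_i a_i\xi_i^2\le v\mu.
$$

For the second term, convexity gives $\bar\xi^2\le\sum_i(a_i/S)\,\xi_i^2$ when $S>0$, so $\mathbb E[\bar\xi^2\mid Z]\le v$. Since $S$ is a function of $Z$,

$$
\mathbb E\big[(\mu-S)^2\bar\xi^2\big]\le v\operatorname{Var}S=vNq(1-q)\le v\mu.
$$

Each term thus has mean absolute value at most $\sqrt{v\mu}$, and so $\mathbb E|\bar\xi|\le2\sqrt{v/\mu}$.

Now take expectations in (5). Since $\mathbb P(S=0)=(1-q)^N\le e^{-\mu}$ and $\mu\ge m$,

$$
\mathcal R_t\le L\,\mathbb E|\hat f^{(t)}(x)-f^{(t)}(x)|\le L\Big(GB+2\sqrt{v/m}+Me^{-m}\Big).
$$

This is (3). Finally, $m\le e^m$ gives $Me^{-m}\le\sqrt{M^2e^{-m}/m}$, so (4) follows from (A3), (A5), and $m\gtrsim NB^r$. ∎

**Remark A.1.** Suppose the training representations are uniform but only pairwise independent given $Z^{(t)}$. The bound on $\mathbb E|\bar\xi|$ is unchanged, and $\mu\,\mathbb P(S=0)\le\mathbb E|S-\mu|\le\sqrt\mu$. Thus (3) holds with $M/\sqrt m$ in place of $Me^{-m}$. Inequality (4) then follows under the condition $M^2\lesssim C(\mathcal H)/n$ used in the published proof.

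### A.2 Proof of Proposition 4.2

Take $r=1$, let $\mathcal H$ consist of the constant functions with values in $[-1,1]$, and use the loss $\ell(u,y)=|u-y|$. Let the noise be $\epsilon\sim\mathcal N(0,\sigma^2)$ for any $\sigma\ge0$. By symmetry of $\epsilon$, a prediction that is off by a constant $c$ has excess risk

$$
\varphi(c)=\mathbb E|c-\epsilon|-\mathbb E|\epsilon|=\mathbb E\max\{|c|-|\epsilon|,0\},
$$

which is positive for $c\ne0$.

**(a) A shared bias.** Fix $n$ and put $\delta=\min\{1,\sqrt{C(\mathcal H)/n}\}>0$. Let every true head equal $0$ and every learned head equal $\delta$. Then (A1)–(A3) hold, and (A5) holds with $M=0$. Take $B=N^{-1/2}$ and let $N\to\infty$. Since $\mathbb P(S=0)\le e^{-\sqrt N}$,

$$
\mathcal R_t=\varphi(\delta)\,\mathbb P(S>0)\to\varphi(\delta)>0.
$$

The right side of (4) equals $N^{-1/2}+N^{-1/4}\sqrt{C(\mathcal H)/n}$, which tends to zero.

**(b) No related domain.** Let every true head and every learned head equal $1$. All errors $\xi_i$ vanish, so (A1)–(A4) hold for every $n$. Fix $N$, let $n\to\infty$ so that $C(\mathcal H)/n\to0$, and take $B=\sqrt{C(\mathcal H)/n}$. Since $\mathbb P(S>0)\le2NB\to0$,

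$$
\mathcal R_t=\varphi(1)\,\mathbb P(S=0)\to\varphi(1)>0.
$$

The right side of (4) equals $B+\sqrt{B/N}$, which tends to zero. ∎

## B Limitations

Like the published proof, ours takes the quality of the learned heads as given. We do not show that joint training in D³G produces heads satisfying (A3) or (A4). Under (A1)–(A3) alone, inequality (5) and $\mathbb E\bar\xi^2\le v$ still give

$$
\mathcal R_t\le L\big(GB+\sqrt v+Me^{-m}\big).
$$

Example (a), with $\sigma=0$ and $v=\delta^2$, shows that the term $\sqrt v$ cannot then be improved.
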